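# Mirror Descent, Thompson Sampling and the Price of a Wrong Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert and Lattimore [1] showed that a modified form of Thompson sampling inherits the regret bound of mirror descent, on average over the prior it is given. We extend their theorem to environments drawn from any distribution to which that prior assigns weight $p$, the original being the case $p=1$. For Thompson sampling in any stochastic partial monitoring game with finitely many actions, every uniform bound obtained from stability or the information ratio survives with a factor $O(p^{-1/2})$, where $1/p$ was known. Such bounds therefore hold in weak $L^2$, and we show that they can fail in $L^2$. For $k$-armed bandits and large $n$, the worst-case regret of Thompson sampling on an environment of prior mass $p$ is $\Theta(\sqrt{n(1/p-1+k\log(1/p))})$.

## 1 Introduction

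The main theorem of Zimmert and Lattimore [1] converts an analysis of online stochastic mirror descent (OSMD) into an analysis of modified Thompson sampling (MTS). The two bounds look the same, but they promise different things. The bound for OSMD holds in every environment. The bound for MTS is an average, taken over exactly the prior that the algorithm uses.

Suppose the algorithm uses a prior $\nu$, while the environment is drawn from $\mu$, and
$$
\nu = p\,\mu+(1-p)\times(\text{some other distribution})\,.
$$
This covers a misspecified prior, a single environment of prior mass $p$, and the worst $p$-fraction of all environments. When regret is non-negative, a Bayesian bound $B$ implies a bound of $B/p$ under $\mu$. We show that the right dependence on $p$ is governed by the stability of mirror descent when its iterate differs from the point used for sampling.

**Contribution.** Our main result (Theorem 3) bounds the regret of MTS under $\mu$ for every game, sampling scheme and prior. At $p=1$ it gives [1, Theorem 4] with the same constants. For stochastic environments it has the following consequences.

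(a) Thompson sampling (TS) has regret at most $14B/\sqrt p$, for any feedback structure and any potential used to prove the bound $B$. Hence the environments with regret above $uB$ have prior mass $O(u^{-2})$, where the original theorem gives $1/u$. The second moment need not be $O(B^2)$.

(b) For bandits we determine the worst-case regret up to universal constants, jointly in $p$, the number of arms and the number of arms that can be optimal under $\mu$.

(c) With full information the price of a wrong prior is only $\sqrt{\log(2/p)}$, and this is tight.

For adversarial priors there is an additional term, which we show is necessary.

**Related work.** The information ratio is due to Russo and Van Roy [3] and was extended to general potentials by Lattimore and Szepesvári [4]. Lattimore and György [5] proved a converse to [1], and related lower bounds appear in [6, 7]. These later works obtain worst-case guarantees by replacing the Bayesian algorithm with a different one.

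The factor $1/p$ for misspecified priors was observed by Russo and Van Roy [2]. The closest work to ours is by Liu and Li [8]. For two arms and two environments, under a regularity condition on the likelihoods, they prove the tight rates $\sqrt{n/p}$ for small $p$ and $\sqrt{(1-p)n}$ for large $p$, leaving the general case open. We know of no earlier improvement on $1/p$ for general priors and feedback. Simchowitz et al. [9] bound the effect of misspecification by roughly $n^2$ times the total variation distance between the priors. Frequentist bounds are also known for particular priors [10], and for a posterior modified by an optimism term [11].

The condition $\nu\ge p\mu$ is the "grain of truth" of Kalai and Lehrer [12]. Our measure of how stability degrades with less frequent sampling resembles the stability condition used for corralling bandit algorithms [13].

**Notation.** Proofs not given in the text are in the appendix. For convex $F$, the Bregman divergence $\mathrm D_F(z,y)$ is $F(z)-F(y)$ minus the directional derivative of $F$ at $y$ in direction $z-y$. We write $\operatorname{diam}_F(\mathcal X)=\sup_{\mathcal X}F-\inf_{\mathcal X}F$, and $\mathcal X_y$ for the smallest face of a compact convex set $\mathcal X$ containing $y$. A random point of $\mathcal X$ with mean $y$ lies in $\mathcal X_y$ almost surely. All maps are assumed measurable, and losses and their estimates integrable.

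**Linear partial monitoring.** A game consists of a compact action set $\mathcal A\subset\mathbb R^d$ with convex hull $\mathcal X$, a loss set $\mathcal L\subset\mathbb R^d$ and a signal function $\Phi$. In round $t\le n$ the learner plays $A_t$, loses $\langle A_t,\ell_t\rangle$ and sees $\Phi_t=\Phi(A_t,\ell_t)$.

An environment $\theta$ specifies a comparator $A^*\in\mathcal A$ and the laws of independent losses $\ell_1,\dots,\ell_n$, with means $\bar\ell_t$. With $\Delta_t=\langle A_t-A^*,\ell_t\rangle$, define
$$
\mathfrak R_n(\theta)=\mathbb E_\theta\Big[\sum_{t=1}^n\Delta_t\Big],\qquad \mathfrak{BR}_n(\mu)=\int\mathfrak R_n\,d\mu\,.
$$

**Examples.** The setting of [1] is the one where each $\theta$ is a deterministic loss sequence and $A^*$ is its best action. We call $\theta$ *stochastic* if its losses are identically distributed and $A^*$ minimises the mean loss.

**Bayesian setting.** Throughout, the learner uses the prior $\nu$, and $\nu\ge p\mu$ as measures for some $p\in(0,1]$. The learner knows neither $\mu$ nor $p$. The symbols $\mathbb P$ and $\mathbb E$ refer to $\theta\sim\nu$, and $\mathbb E_t$ conditions on $\mathcal F_t=\sigma(A_1,\Phi_1,\dots,A_t,\Phi_t)$. Let
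$$
c_t=\max_{a\in\mathcal A}\langle A^*-a,\bar\ell_t\rangle\ge0,\qquad C=\operatorname{ess\,sup}\sum_{t=1}^n c_t\,.
$$
Thus $C=0$ whenever the comparator is optimal in expectation in every round, and in particular for priors on stochastic environments. We read $C\log(1/p)$ as zero when $p=1$.

## 2 Mirror descent and Thompson sampling under a wrong prior

A sampling scheme is a family $(P_x)_{x\in\mathcal X}$ of distributions on $\mathcal A$ in which $P_x$ has mean $x$. The algorithm is that of [1].

> **Algorithm 1 (MTS).** Input: a prior $\nu$ and a scheme $P$. In round $t$, compute $X_t=\mathbb E_{t-1}[A^*]$, play $A_t\sim P_{X_t}$ and observe $\Phi_t$.

We need the stability of a mirror descent step taken from $y$ with data sampled at $x$.

**Definition 1.** A *potential* is a convex function $F$ that is bounded on $\mathcal X$. An *estimator* is a function $E(x,y,a,\sigma)\in\mathbb R^d$ such that, whenever $\mathcal X_x=\mathcal X_y$,
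$$
\mathbb E_{A\sim P_x}\langle z-y,\,E(x,y,A,\Phi(A,\ell))-\ell\rangle=0\qquad\text{for all }z\in\mathcal X_y,\ \ell\in\mathcal L\,.
$$
For $\eta>0$ the *stability* is
$$
\operatorname{stab}_t(x,y;\eta)=\frac2\eta\,\mathbb E_{A\sim P_x}\Big[\sup_{z\in\mathcal X_y}\Big(\langle y-z,E(x,y,A,\Phi(A,\ell_t))\rangle-\frac{\mathrm D_F(z,y)}{\eta}\Big)\Big].
$$

The unbiased estimators of [1] qualify, and for them $\operatorname{stab}_t(x,x;\eta)$ is at most the stability defined there.

**Tilted posteriors.** Enlarge the probability space by an event $S$ with $\mathbb P(S\mid\theta)=p\,\frac{d\mu}{d\nu}(\theta)$, conditionally independent of everything else given $\theta$. Then
$$
\mathbb P(S)=p,\qquad p\,\mathfrak{BR}_n(\mu)=\mathbb E\Big[\mathbf 1_S\sum_{t=1}^n\Delta_t\Big].
$$
Let $w_t=\mathbb E_{t-1}[\mathbf 1_S]$, which is a martingale with $w_1=p$. For $\lambda\ge1$ define
$$
f^\lambda=\lambda\mathbf 1_S+\mathbf 1_{S^c},\qquad m_t^\lambda=\mathbb E_{t-1}[f^\lambda]=1+(\lambda-1)w_t,
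$$
$$
\mathbb E^\lambda_{t-1}[\,\cdot\,]=\mathbb E_{t-1}[f^\lambda\,\cdot\,]\big/m_t^\lambda,\qquad Y_t^\lambda=\mathbb E^\lambda_{t-1}[A^*]\,.
$$
These are the beliefs of an observer who watches MTS play and whose prior odds on $S$ are $\lambda$ times larger. In each round the analysis consults an observer who gives substantial weight to $S$, subject to $\lambda\le1/p$.

Let $\Lambda=\{1,2,4,\dots\}\cap[1,1/p]$, and let $\lambda_t\in\Lambda$ be determined by
$$
\tfrac12<\lambda_t\max(w_t,p)\le1\,.\tag{1}
$$
Note that $\lambda_t$ is $\mathcal F_{t-1}$-measurable and $m_t^{\lambda_t}\le2$. The next lemma is the one-round argument of [1], applied to the observer.

**Lemma 2.** *For any potential, estimator, $\eta>0$ and $\lambda\ge1$,*
$$
\mathbb E^\lambda_{t-1}\langle Y^\lambda_t-A^*,\ell_t\rangle\le \mathbb E^\lambda_{t-1}\Big[\frac\eta2\operatorname{stab}_t(X_t,Y_t^\lambda;\eta)+\frac{F(Y^\lambda_{t+1})-F(Y^\lambda_t)}{\eta}\Big].
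$$

*Proof.* Write $Y_t$ for $Y_t^\lambda$. The tilted and untilted posteriors have the same null sets, so $\mathcal X_{X_t}=\mathcal X_{Y_t}$, and this face contains $A^*$ and $Y_{t+1}$ almost surely. The density $f^\lambda$ depends only on $S$. Hence, under $\mathbb E^\lambda_{t-1}$, the action still has law $P_{X_t}$ and is independent of $(A^*,\ell_t)$.

The estimate $\hat\ell_t=E(X_t,Y_t,A_t,\Phi_t)$ is $\mathcal F_t$-measurable, so
$$
\mathbb E^\lambda_{t-1}\langle Y_t-A^*,\ell_t\rangle=\mathbb E^\lambda_{t-1}\langle Y_t-A^*,\hat\ell_t\rangle=\mathbb E^\lambda_{t-1}\langle Y_t-Y_{t+1},\hat\ell_t\rangle\,.
$$
Now take $z=Y_{t+1}$ in Definition 1. Finally, a directional derivative of $F$ is convex in the direction and $\mathbb E^\lambda_{t-1}[Y_{t+1}]=Y_t$. Jensen's inequality therefore gives $\mathbb E^\lambda_{t-1}[\mathrm D_F(Y_{t+1},Y_t)]\le\mathbb E^\lambda_{t-1}[F(Y_{t+1})-F(Y_t)]$. ∎

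Our main theorem allows each observer its own instance of mirror descent.

**Theorem 3.** *For each $\lambda\in\Lambda$ choose a potential $F_\lambda$, an estimator and a learning rate $\eta_\lambda>0$. Write $D_\lambda=\operatorname{diam}_{F_\lambda}(\mathcal X)$ and $\operatorname{stab}^\lambda_t=\operatorname{stab}_t(X_t,Y^\lambda_t;\eta_\lambda)$ for these choices. Then MTS with prior $\nu\ge p\mu$ satisfies*
$$
\mathfrak{BR}_n(\mu)\le\kappa\sum_{\lambda\in\Lambda}\frac{D_\lambda}{\eta_\lambda}+\mathbb E\Big[\sum_{t=1}^n g_t\,\frac{\eta_{\lambda_t}}2\operatorname{stab}_t^{\lambda_t}\Big]+6C\log\frac1p\,.
$$
*Here $\kappa=1/p$ if $p>1/2$ and $\kappa=6$ otherwise. The weights $g_t=m_t^{\lambda_t}f^{\lambda_t}/(p\lambda_t)$ satisfy $\mathbb E[g_t]\le16$.*

**Remark 4.** If $p=1$, then $\Lambda=\{1\}$, $Y^1_t=X_t$ and $\kappa=g_t=1$, which recovers [1, Theorem 4] for every prior. The tilts, potentials, estimators and learning rates appear only in the analysis.

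*Proof of Theorem 3.* Fix $\lambda\in\Lambda$ and suppress it in the notation. Define
$$
Z_t=m_t\big(\sup\nolimits_{\mathcal X}F-F(Y_t)\big)\in[0,m_tD]\,.
$$
Since $m_{t+1}=\mathbb E_t[f]$, Jensen's inequality shows that
$$
I_t:=Z_t-\mathbb E_{t-1}[Z_{t+1}]=m_t\,\mathbb E^\lambda_{t-1}[F(Y_{t+1})-F(Y_t)]\ge0\,.
$$

Let $V_t=\mathbb E_{t-1}[\mathbf 1_SA^*]/w_t\in\mathcal X$, with $V_t=X_t$ if $w_t=0$. Then $m_tY_t=X_t+(m_t-1)V_t$, and
$$
\begin{aligned}
\lambda\,\mathbb E_{t-1}[\mathbf 1_S\Delta_t]
&=\mathbb E_{t-1}\big[m_tf\langle Y_t-A^*,\ell_t\rangle-\mathbf 1_{S^c}\langle X_t-A^*,\ell_t\rangle-(m_t-1)f\langle V_t-A^*,\ell_t\rangle\big]\\
&\le m_t^2\,\mathbb E^\lambda_{t-1}\langle Y_t-A^*,\ell_t\rangle+\mathbb E_{t-1}\big[(\mathbf 1_{S^c}+(m_t-1)f)\,c_t\big]\\
&\le \frac{m_tI_t}{\eta}+\frac\eta2\,\mathbb E_{t-1}[m_tf\operatorname{stab}^\lambda_t]+\mathbb E_{t-1}\big[(m_t\mathbf 1_{S^c}+\lambda(m_t-1)\mathbf 1_S)\,c_t\big].
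\end{aligned}\tag{2}
$$
The equality replaces $A_t$ by its mean $X_t$ and uses $\lambda\mathbf 1_S=f-\mathbf 1_{S^c}$. For the first inequality, condition also on $\theta$ and $\mathbf 1_S$. This replaces $\ell_t$ by $\bar\ell_t$, and $\langle x-A^*,\bar\ell_t\rangle\ge-c_t$ for all $x\in\mathcal X$. The second inequality is Lemma 2.

Apply (2) on the event $\{\lambda_t=\lambda\}$, divide by $p\lambda$, sum over $t$ and $\lambda$, and take expectations. The left side becomes $\mathfrak{BR}_n(\mu)$. We treat the three terms on the right in turn.

*Information.* Let $\tau$ be the first round with $\lambda_t=\lambda$. Then
$$
\mathbb E[w_\tau\mathbf 1(\tau\le n)]=\mathbb P(S,\ \tau\le n)\le p\,.
$$
It follows that $\mathbb P(\tau\le n)\le2\lambda p$. Indeed, this is trivial if $2\lambda p>1$, and otherwise (1) forces $w_\tau>1/(2\lambda)$. As every $I_t$ is non-negative, optional stopping gives
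$$
\mathbb E\sum_{t:\lambda_t=\lambda}I_t\le\mathbb E\sum_{t=\tau}^nI_t\le\mathbb E[Z_\tau\mathbf 1(\tau\le n)]\le D\,\mathbb E[(1+\lambda w_\tau)\mathbf 1(\tau\le n)]\le3\lambda pD\,.
$$
Since $m_t\le2$ in these rounds, level $\lambda$ contributes at most $6D/\eta$. If $p>1/2$, then $\lambda=m_t=1$ and $\mathbb E\sum_tI_t\le D$, so the contribution is at most $D/(p\eta)$.

*Stability.* The middle term of (2) gives the middle term in the theorem. By (1),
$$
\mathbb E[g_t]=\frac1p\,\mathbb E\big[(m_t^{\lambda_t})^2/\lambda_t\big]\le\frac8p\,\mathbb E[w_t+p]=16\,.
$$

*The terms $c_t$.* If $p>1/2$, they contribute at most $C(1-p)/p\le2C\log(1/p)$. Otherwise let $W=\max(w_1,\dots,w_n,\mathbf 1_S)$. Doob's inequality gives $\mathbb P(W\ge u)\le p/u$, so $\mathbb E[W]\le p+p\log(1/p)$. Because $W=1$ on $S$, we get $\mathbb E[W\mathbf 1_{S^c}]\le p\log(1/p)$. By (1), $m_t^{\lambda_t}/\lambda_t\le4W$. The contribution is therefore at most
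$$
\frac Cp\,\mathbb E[4W\mathbf 1_{S^c}+\mathbf 1_S]\le C\Big(4\log\frac1p+1\Big)\le6C\log\frac1p\,.\qquad∎
$$

**The tilted information ratio.** Suppose there are constants $\alpha_\lambda>0$ such that, almost surely for all $t$,
$$
\big(\mathbb E^\lambda_{t-1}\langle Y^\lambda_t-A^*,\ell_t\rangle\big)_+^2\le\alpha_\lambda\,\mathbb E^\lambda_{t-1}\big[F_\lambda(Y^\lambda_{t+1})-F_\lambda(Y^\lambda_t)\big].\tag{3}
$$
Optimising $\eta$ in Lemma 2 shows that $\alpha_\lambda$ may be taken as twice any bound on the stability that holds for all learning rates.

**Corollary 5.** *Under (3),*
$$
\mathfrak{BR}_n(\mu)\le\sqrt{96\,n\sum_{\lambda\in\Lambda}\alpha_\lambda D_\lambda}+6C\log\frac1p\,.
$$

*Proof.* Since $\sqrt{\alpha I}\le\eta\alpha/4+I/\eta$, condition (3) gives the conclusion of Lemma 2 with $\alpha_\lambda/2$ in place of the stability. The proof of Theorem 3 uses the stability only through that lemma. Taking $\eta_\lambda=\beta/\alpha_\lambda$ bounds the first two terms of the theorem by $6\beta^{-1}\sum_\lambda\alpha_\lambda D_\lambda+4\beta n$. Now minimise over $\beta>0$. ∎

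**Thompson sampling.** Let $\mathcal A=\{e_1,\dots,e_k\}$, so that MTS is TS. Any game with $k$ actions can be written this way: give each action its own coordinate, and keep the original loss vector in further coordinates on which all actions vanish.

For a joint law of $(A^*,\ell)$ with $\mathbb E[A^*]=y$, the information gained from action $i$ is
$$
J_i=\mathbb E\big[F(\mathbb E[A^*\mid\Phi(e_i,\ell)])\big]-F(y)\ge0\,.
$$
The usual analysis of TS establishes that, for every such law,
$$
(\mathbb E\langle y-A^*,\ell\rangle)_+^2\le\alpha\sum_{i=1}^ky_iJ_i\,,\tag{4}
$$
and concludes that $\mathfrak{BR}_n(\nu)\le B:=\sqrt{\alpha n\operatorname{diam}_F(\mathcal X)}$. An OSMD instance $\mathscr A$ with stability coefficient $\operatorname{stab}(\mathscr A)$, taken uniformly over the losses, gives (4) with $\alpha=2\operatorname{stab}(\mathscr A)$. In that case $B$ is the bound of [1, Corollary 6]. The next theorem needs no further hypothesis.

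**Theorem 6.** *Under (4), TS with any prior $\nu\ge p\mu$ satisfies*
$$
\mathfrak{BR}_n(\mu)\le\frac{14B}{\sqrt p}+6C\log\frac1p\,.
$$
*If $C=0$, then for every $u>0$ and every probability measure $\mu'$ with density $\phi$ relative to $\nu$,*
$$
\nu(\mathfrak R_n>uB)\le\frac{196}{u^2},\qquad \mathfrak{BR}_n(\mu')\le14B\int_0^\infty\sqrt{\nu(\phi>v)}\,dv\,.
$$

*Proof.* Apply (4) to the tilted conditional law of $(A^*,\ell_t)$. Since $Y^\lambda_{ti}\le\lambda X_{ti}$, its right side is at most $\lambda\alpha\sum_iX_{ti}J_i$. This sum is the expectation on the right of (3) with $F_\lambda=F$, so we may take $\alpha_\lambda=\lambda\alpha$. The first claim follows from Corollary 5 and $\sum_{\lambda\in\Lambda}\lambda\le2/p$.

If $C=0$, taking $\mu=\nu(\cdot\mid G)$ gives $\int_G\mathfrak R_n\,d\nu\le14B\sqrt{\nu(G)}$ for every measurable $G$. Use $G=\{\mathfrak R_n>uB\}$ for the second claim. For the third, use $G=\{\phi>v\}$ and integrate over $v$. ∎

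**Example 7.** For linear bandits with $k$ actions in $\mathbb R^d$ and observed losses in $[0,1]$, condition (4) holds with the negentropy and $\alpha=d/2$ [3]. For every prior on stochastic environments, TS therefore has regret at most $10\sqrt{dn\log(k)/p}$ on each environment of prior mass $p$.

Theorem 6 does not extend to arbitrary sampling schemes, which is why Theorem 3 involves tilted stability. The term in $C$ is also needed.

**Proposition 8.** *(a) For each $\beta\in(0,1/2]$ there are a game and a scheme, with comparators at the extreme points of $\mathcal X$, such that $\mathfrak{BR}_n(\nu)\le2\sqrt{n/\beta}$ for every prior. Yet for all $p\le1/32$ and $n\ge p^{-2}$, some prior on stochastic environments has an atom $\theta$ of mass $p$ with $\mathfrak R_n(\theta)=\Omega(p^{\beta/2-1}\sqrt n)$.*

*(b) For all integers $N,C\ge1$ there is a full-information game with $N+1$ actions, losses in $[0,1]$ and $n=(N+2)C$, and a prior with $\sum_tc_t\le C$, for which TS has regret at least $N(C-1)/2$ on an atom of mass $p=2^{-N}$.*

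In (b) the square-root term of Corollary 5 is $O(\sqrt C)$ for fixed $N$, so the order $C\log(1/p)$ cannot be reduced.

## 3 Bandits

Let $\mathcal L=[0,1]^k$ and $\Phi(e_i,\ell)=\ell_i$. Theorem 6 and the information ratio bound of [4] give regret $O(\sqrt{kn/p})$ when $C=0$. This can be improved when few arms are optimal under $\mu$, because tilting increases the probability of those arms only. The improvement uses a different potential at each level.

**Lemma 9.** *Suppose that under $\mu$ the comparator lies in a set $K$ of $s$ arms. Let $b_i=\lambda$ for $i\in K$ and $b_i=1$ otherwise, and let $F_\lambda(y)=-2\sum_i\sqrt{b_iy_i}$. Then (3) holds with $\alpha_\lambda D_\lambda\le2(k+s\lambda)$. Consequently, for all $n$ and all priors,*
$$
\mathfrak{BR}_n(\mu)\le14\sqrt{n\Big(\frac{2s}p+k\log_2\frac2p\Big)}+6C\log\frac1p\,.
$$

**Theorem 10.** *Let $k\ge2$, $1\le s\le k$, $0<p<1$ and $n\ge2k/(p(1-p))$. Consider all distributions $\nu\ge p\mu$ on stochastic environments such that $A^*$ takes at most $s$ values under $\mu$. Then TS satisfies*
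$$
\sup_{\nu,\mu}\ \mathfrak{BR}_n(\mu)=\Theta\left(\sqrt{n\Big(\frac sp-1+k\log\frac1p\Big)}\right)
$$
*with universal constants. The upper bound holds for all $n$. For $s=1$ the lower bound holds with $\mu$ a point mass.*

The first term is the cost of neglecting arms that the prior underrates. The second is the cost of exploring arms that it overrates. For a single environment, the polynomial dependence on $1/p$ does not multiply the number of arms.

## 4 Bandits with graph feedback

Here an arm reveals the losses of its out-neighbours in a directed graph $\mathcal G$. The graph is strongly observable if each vertex is revealed by itself or by all other vertices. Let $\mathcal G_{ind}$ be its independence number. For strongly observable graphs with $k\ge8$, the proof of [1, Theorem 14] gives an OSMD instance with diameter $O(\log k)$ and stability coefficient $O(\mathcal G_{ind}\log^2k)$.

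**Theorem 11.** *For every such graph and every prior on stochastic environments, TS satisfies*
$$
\mathfrak{BR}_n(\mu)=O\Big(\sqrt{\mathcal G_{ind}\,n\log^3(k)/p}\Big).
$$
*For each $k\ge8$ and $n\ge2^k$ there are such a graph, with $\mathcal G_{ind}=1$, and such a prior for which $\int\mathfrak R_n^2\,d\nu\ge(k-1)n/4608$.*

In the second part $B^2=O(n\log^3k)$. The tail bound of Theorem 6 therefore cannot be strengthened to $\int\mathfrak R_n^2\,d\nu=O(B^2)$.

## 5 Online linear optimisation over $\ell_q$-balls

With full information the estimate is the loss itself, so $\operatorname{stab}_t(x,y;\eta)$ does not depend on $x$. Every level then has the same ratio.

**Theorem 12.** *Let $\mathscr A$ be an OSMD instance with potential $F$ and $\hat\ell_t=\ell_t$ in a full-information game, and let $B=\sqrt{2n\operatorname{diam}_F(\mathcal X)\operatorname{stab}(\mathscr A)}$. Then TS and MTS satisfy*
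$$
\mathfrak{BR}_n(\mu)\le10B\sqrt{\log_2(2/p)}+6C\log(1/p)\,.
$$
*If $C=0$, then $\nu(\mathfrak R_n>uB)\le2^{1-u^2/100}$ for all $u>0$. Conversely, if $\mathcal A=\mathcal L=[-1,1]$, $p\le1/2$ and $n\ge4+\log(1/p)$, then some prior on stochastic environments has an atom of mass $p$ with regret $\Omega(\sqrt{n\log(1/p)})$.*

When $\mathcal A$ is the unit $\ell_q$-ball with $q\in[1,2]$ and $\mathcal L$ is its polar, the potential of [1, Theorem 15] gives $B=O(\sqrt{n\min\{1/(q-1),\log(2d)\}})$.

## 6 Discussion

The stability of mirror descent controls how the regret of Thompson sampling is distributed across environments, as well as its mean. The shape of the tail depends on how much feedback is lost when the learner samples from its own posterior instead of a tilted one. Full information loses nothing and gives Gaussian tails. For TS the loss is at most linear in the tilt, which gives inverse-square tails.

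**Open problems.** We have not optimised the constants for $p<1$. Our tail bounds concern the expected regret given the environment, and it would be useful to have them for the realised regret. The counterexample to a second-moment bound uses a directed graph. We do not know whether $\int\mathfrak R_n^2\,d\nu=O(kn)$ holds for every prior on ordinary stochastic bandits.

## A Proof of Theorem 10

We use two standard facts. If two laws have Hellinger affinity $\rho=\int\sqrt{dQ\,dQ'}$, then their total variation distance satisfies $\mathrm{TV}^2\le2(1-\rho)$. For $\varepsilon\le1/4$, the relative entropy between Bernoulli laws with means $1/2\pm\varepsilon$ is $2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le9\varepsilon^2$.

*Proof of Lemma 9.* This is the calculation of [4] with weights. Work under $\mathbb E^\lambda_{t-1}$ and write $x=X_t$ and $y=Y_t^\lambda$. For $i\notin K$ we have $f^\lambda=1$ almost surely on $\{A^*=e_i\}$. Hence $y_i\le b_ix_i$ for all $i$.

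For $y_i>0$, let $\delta_i$ be the mean of $\ell_{ti}$ minus its mean given $A^*=e_i$, and let $\rho_i$ be the affinity between these two laws of $\ell_{ti}$. The left side of (3) is at most $(\sum_iy_i\delta_i)^2$.

If arm $i$ is played, Bayes' rule shows that $(Y^\lambda_{t+1,i})^{1/2}$ has mean $\rho_i\sqrt{y_i}$. The other coordinates contribute non-negatively to the gain by Jensen's inequality. The expectation on the right of (3) is therefore at least
$$
\sum_i2x_i\sqrt{b_iy_i}\,(1-\rho_i)\ge\sum_ib_i^{-1/2}y_i^{3/2}\delta_i^2\,.
$$
By Cauchy–Schwarz,
$$
\Big(\sum_iy_i\delta_i\Big)^2\le\Big(\sum_i\sqrt{b_iy_i}\Big)\sum_ib_i^{-1/2}y_i^{3/2}\delta_i^2,\qquad\sum_i\sqrt{b_iy_i}\le\|b\|_1^{1/2}.
$$
So we may take $\alpha_\lambda=\|b\|_1^{1/2}$, while $D_\lambda\le2\|b\|_1^{1/2}$ and $\|b\|_1\le k+s\lambda$. Apply Corollary 5 with $|\Lambda|\le\log_2(2/p)$ and $\sum_{\lambda\in\Lambda}\lambda\le2/p$. ∎

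**Upper bound.** For $p\le1/2$, Lemma 9 suffices. Let $p>1/2$. Regret is non-negative, so $\mathfrak{BR}_n(\mu)\le2\,\mathfrak{BR}_n(\nu)$.

Put $H_{ti}=\sqrt{X_{ti}(1-X_{ti})}$, which is a supermartingale. Let $\gamma_{ti}$ be the posterior mean of $\ell_{ti}$ given $A^*\ne e_i$ minus that given $A^*=e_i$, taken to be zero if $H_{ti}=0$. Then $\mathbb E_{t-1}[\Delta_t]=\sum_iH_{ti}^2\gamma_{ti}$.

Playing arm $i$ multiplies $H_{ti}$, in expectation, by the affinity between these two conditional laws. Therefore
$$
G_{ti}:=H_{ti}-\mathbb E_{t-1}[H_{t+1,i}]\ge X_{ti}H_{ti}\gamma_{ti}^2/2\,.
$$
Since $H_{ti}^2\le X_{ti}$, we get $(H_{ti}^2\gamma_{ti})^2\le2H_{ti}G_{ti}$. Also $\mathbb E\sum_tH_{ti}\le nH_{1i}$ and $\mathbb E\sum_tG_{ti}\le H_{1i}$. By Cauchy–Schwarz,
$$
\mathfrak{BR}_n(\nu)\le\sqrt{2n}\sum_iH_{1i}\le\sqrt{2n}\Big(\sqrt{s-p}+\sqrt{k(1-p)}\Big).
$$
The last step applies Cauchy–Schwarz separately on $K$ and its complement, using $\sum_{i\in K}X_{1i}\ge p$. Finally, $s-p\le s/p-1$ and $1-p\le\log(1/p)$.

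**A family of environments.** We use a variant of the construction in [14]. Two-environment lower bounds of this kind appear in [8]. Label the arms $0,\dots,k-1$, and fix $r\le k-1$ and $\varepsilon_1,\dots,\varepsilon_r\in(0,1/4]$.

In $\theta_0$, arm $0$ has loss $1/2$, each arm $1\le i\le r$ has an independent Bernoulli loss with mean $1/2+\varepsilon_i$, and any remaining arm has loss $1$. The environment $\theta_i$ differs only in that arm $i$ has mean $1/2-\varepsilon_i$.

Let $\nu_i$ be the prior mass of $\theta_i$, and let $L_{ti}$ be its likelihood ratio against $\theta_0$ before round $t$. Then for $1\le i\le r$,
$$
X_{ti}=\frac{\nu_iL_{ti}}{\nu_0+\sum_{j\ge1}\nu_jL_{tj}},\qquad\mathbb E_{\theta_0}[L_{ti}]=1\,.
$$
If $\nu_0\ge1/2$, then Jensen's inequality gives
$$
\mathbb E_{\theta_0}[X_{ti}]\le\frac{\nu_i}{\nu_0+\nu_i}\le\min\{2\nu_i,1/2\}\,.\tag{5}
$$
Let $N_i$ be the expected number of observations of arm $i$ under $\theta_0$. We claim that
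$$
\nu_0\ge1/2\ \text{ and }\ 72\,\varepsilon_i^2N_i\le1\quad\Longrightarrow\quad\mathfrak R_n(\theta_i)\ge n\varepsilon_i/4\,.\tag{6}
$$
Indeed, the relative entropy of the history under $\theta_0$ with respect to $\theta_i$ is at most $9\varepsilon_i^2N_i\le1/8$. By Pinsker's inequality and (5), arm $i$ is played under $\theta_i$ with probability at most $3/4$ in each round. Every other arm has gap at least $\varepsilon_i$.

**The term $k\log(1/p)$.** Take $r=k-1$, $\nu_0=p$ and $\nu_i=(1-p)/r$, and let $\mu$ be the point mass at $\theta_0$. Let $h=4+\log(1/p)$ and $\varepsilon_i=\varepsilon$, where
$$
\varepsilon^2=\frac{rh}{36n(1-p)}\,.
$$
Since $h\le4/p$, the assumption on $n$ gives $\varepsilon\le1/4$. The regret is $\varepsilon N$, where $N=\sum_{i\ge1}N_i$. We claim that $N\ge n(1-p)/112$, and may assume for this that $N\le n(1-p)$.

Let $U_t=\sum_{i\ge1}\log L_{ti}$. Each round changes at most one likelihood ratio, so $\mathbb E_{\theta_0}[e^{U_t}]=1$ and hence $\mathbb E_{\theta_0}[(U_t)_+]\le1$. Also $-\mathbb E_{\theta_0}[U_t]\le9\varepsilon^2N\le rh/4$. Markov's inequality gives
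$$
\mathbb P_{\theta_0}(U_t\le-rh)\le\frac{1+rh/4}{rh}\le\frac12\,.
$$
Outside this event, the AM–GM inequality gives $r^{-1}\sum_iL_{ti}\ge e^{-h}=pe^{-4}$, and so
$$
1-X_{t0}\ge\frac{1-p}{e^4+1}\ge\frac{1-p}{56}\,.\tag{7}
$$
This proves the claim. Since $(1-p)h\ge\log(1/p)$, the regret is at least $\sqrt{n(k-1)\log(1/p)}/672$.

**The term $s/p-1$.** First let $p\le1/2$. Take $r=\min(s,k-1)\ge s/2$, $\nu_0=1-p$ and $\nu_i=p/r$, and let $\mu$ be uniform on $\theta_1,\dots,\theta_r$. By (5), $N_i\le2np/r$. With $\varepsilon_i^2=r/(144np)\le1/16$, (6) gives $\mathfrak{BR}_n(\mu)\ge\sqrt{nr/p}/48$.

If $p>1/2$ and $s\ge2$, use the same construction with $r=s-1$ and $\nu_0=1/2$, and take $\mu=\nu$. This gives $\Omega(\sqrt{ns})$. If $p>1/2$ and $s=1$, then $s/p-1\le2\log(1/p)$, so the previous lower bound already covers this term. Taking the larger of the two bounds completes the proof. ∎

## B Proof of Proposition 8

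**Part (a).** Let $\mathcal A=\{0,1/2,1\}$, $\mathcal L=\{-1,1\}$ and $A^*\in\{0,1\}$. Action $1/2$ reveals the loss and the others reveal nothing. Let $P_x$ have mean $x$ and
$$
P_x(1/2)=x^{2-\beta}(1-x)^{1+\beta}.
$$
This is feasible because the right side is at most $\min(x,1-x)$. Take $F(x)=-x^\beta(1-x)^{1-\beta}$, which has diameter at most $1$.

Let $x=X_t\in(0,1)$, let $Q_0,Q_1$ be the posterior laws of the loss given $A^*=0,1$, and let $\mathrm{TV}$ be their distance. The expected regret in the round is at most $2x(1-x)\mathrm{TV}$. The expected increase of $F$ is
$$
x^2(1-x)^2\Big(1-\int dQ_1^\beta\,dQ_0^{1-\beta}\Big)\ge\beta\,x^2(1-x)^2\,\mathrm{TV}^2.
$$
Here we used that the bracket is concave and non-negative in $\beta$, so it is at least $2\beta$ times its value at $1/2$. The information ratio is thus at most $4/\beta$, and Cauchy–Schwarz gives $\mathfrak{BR}_n(\nu)\le2\sqrt{n/\beta}$.

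Now let $\theta_1$ have mean loss $-2\varepsilon$ and mass $p$, and let $\theta_0$ have mean loss $2\varepsilon$ and mass $1-p$. Choose $\varepsilon$ so that $72\varepsilon^2n(16p)^{2-\beta}=1$, which makes $\varepsilon\le1/4$. Let $G$ be the event that the likelihood ratio of $\theta_1$ against $\theta_0$ stays below $8$. By Doob's inequality, $\mathbb P_{\theta_0}(G)\ge7/8$.

Until the ratio reaches $8$ we have $X_t\le16p\le1/2$. The history stopped at that time therefore has relative entropy at most $9\varepsilon^2n(16p)^{2-\beta}=1/8$. By Pinsker's inequality, $\mathbb P_{\theta_1}(G)\ge5/8$. Hence
$$
\mathfrak R_n(\theta_1)=2\varepsilon\,\mathbb E_{\theta_1}\sum_t(1-X_t)\ge\frac{5n\varepsilon}8=\Omega(p^{\beta/2-1}\sqrt n)\,.
$$

**Part (b).** Label the actions $0,\dots,N$ and split time into $N+2$ blocks of length $C$. In $\theta_0$, action $j\ge1$ has loss $1$ during block $j$, and all other losses vanish. The environment $\theta_j$ agrees with $\theta_0$ through block $j$. Afterwards action $j$ has loss $0$ and all others have loss $1$. The best action in $\theta_j$ is $j$, and $\sum_tc_t\le C$ in every environment.

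Give $\theta_j$ mass $2^{-j}$ for $1\le j\le N$, and give $\theta_0$ mass $2^{-N}$. Under $\theta_0$, the posterior mass of $\theta_j$ is $1/2$ from the second round of block $j$ to the end of that block. Each of the first $N$ blocks therefore costs at least $(C-1)/2$. ∎

## C Proof of Theorem 11

The first part is Theorem 6. For the second, let arm $j\in\{0,\dots,k-1\}$ reveal the losses of arms $0,\dots,j$. This graph has all self-loops and independence number $1$.

Use the environments of Appendix A with $r=k-1$ and $\nu_i=2^{-i-1}$ for $i\ge1$, so that $\nu_0\ge1/2$. The proofs of (5) and (6) apply unchanged to graph feedback. By (5),
$$
N_i\le n\sum_{j\ge i}2\nu_j\le4n\nu_i\,.
$$
Take $\varepsilon_i^2=1/(288n\nu_i)$, which is at most $1/16$ because $n\ge2^k$. Then (6) gives $\nu_i\,\mathfrak R_n(\theta_i)^2\ge n/4608$ for each $i\ge1$. Sum over $i$. ∎

## D Proof of Theorem 12

With full information, TS and MTS have the same posterior and the same mean action, hence the same regret. Condition (3) holds with $F_\lambda=F$ and $\alpha_\lambda=2\operatorname{stab}(\mathscr A)$. Corollary 5 and $|\Lambda|\le\log_2(2/p)$ give the first claim. Applying it to $\nu$ conditioned on $\{\mathfrak R_n>uB\}$ gives the tail bound.

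For the lower bound, let the losses be $\pm1$, with mean $2\varepsilon$ under $\theta_0$ and $-2\varepsilon$ under $\theta_1$. Give these environments masses $p$ and $1-p$. Set $h=4+\log(1/p)$ and $\varepsilon^2=h/(36n)\le1/16$.

The log-likelihood ratio $U_t$ of $\theta_1$ against $\theta_0$ satisfies $\mathbb E_{\theta_0}[e^{U_t}]=1$ and $-\mathbb E_{\theta_0}[U_t]\le h/4$. The argument leading to (7), with $r=1$, shows that in each round $\theta_1$ has posterior mass at least $(1-p)/56$ with probability at least $1/2$. The regret in a round is $4\varepsilon$ times this mass, so
$$
\mathfrak R_n(\theta_0)\ge\frac{n\varepsilon}{56}\ge\frac{\sqrt{n\log(1/p)}}{336}\,.\qquad∎
$$
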